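# Decoupled Sharpness Revisited: Global Convergence of WSAM with Momentum and an Exact Criterion on the Base Optimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted Sharpness-Aware Minimization (WSAM) passes the loss gradient through a base optimizer and adds the sharpness term afterwards. We ask what this decoupling does to the dynamics, and for which base optimizers it works. For a base optimizer that combines past gradients linearly, the answer depends on the sign of one number $\sigma$. If $\sigma>0$, full-batch WSAM settles into a period-two oscillation on every strongly convex quadratic, from every initial state, for every exploration norm, sharpness weight and stable step size. If $\sigma<0$, it has attracting cycles of arbitrarily long period at arbitrarily small step sizes. Heavy-ball and Nesterov momentum always have $\sigma>0$. For them we also prove that Euclidean WSAM selects the top Hessian eigenvector from almost every initial state, and that near a manifold of minima it follows the gradient flow of the top eigenvalue. Such guarantees were previously known for SAM without momentum.

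## 1 Introduction

Sharpness-Aware Minimization (SAM) [1] evaluates the gradient after an ascent step of fixed length $\rho$. With a constant step size its iterates keep oscillating, and the oscillation explains its preference for flat minima. On a quadratic loss, SAM converges to a two-cycle along the top Hessian eigenvector [2, 3]. On a general loss, this oscillation produces a slow decrease of the top eigenvalue [3]. These theorems concern plain gradient descent, whereas SAM is normally run with momentum.

Yue et al. [4] introduced WSAM, which gives the sharpness an adjustable weight. They also proposed a "weight decouple" technique, modelled on AdamW [5], which keeps the sharpness term out of the momentum buffer. Their ablation study favours this choice in most cases. Their convergence analysis cannot detect it, because it uses a base optimizer without memory, for which the coupled and decoupled updates coincide.

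This paper asks: *does decoupling preserve the oscillation by which SAM measures sharpness, and for which base optimizers?* Suppose the base optimizer gives weight $h_k$ to the gradient from $k$ steps ago. The deciding quantity is

$$
\sigma=\inf_{0\le\theta<\pi}\ \frac{\sum_{k\ge0}h_k\cos\big((k+\tfrac12)\theta\big)}{2\cos(\theta/2)} . \tag{1}
$$

We prove three results.

- **Global convergence.** If $\sigma>0$, WSAM approaches the set of two-cycles on every strongly convex quadratic on which the base optimizer is stable (Theorem 5.2). The initial state, radius, sharpness weight and exploration norm are arbitrary. The coupled update lacks this property even in one dimension.
- **Exactness.** If $\sigma<0$, WSAM with the $\ell_1$ ball converges to cycles of arbitrarily long period from open sets of initial points (Theorem 5.4). This gives a necessary and sufficient condition on the base optimizer (Corollary 5.5).
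- **The sharpness that is reduced.** With the Euclidean ball and any of the usual momentum methods, WSAM selects the top eigenvector from almost every initial state (Theorem 5.6). Near a manifold of minima it follows the gradient flow of the top eigenvalue, at an explicit speed and without a small step size (Theorem 5.7).

## 2 Related Work

Bartlett, Long and Bousquet [2] prove convergence of SAM to the top two-cycle for the Euclidean ball, without momentum, when the step size is below $1/(2\lambda_1)$. They reverse the sign of every second iterate and obtain a potential function. Our function $J$ extends theirs, although with momentum it need not decrease at each step. Wen, Ma and Li [3] independently treat quadratics and, building on [6], derive the limiting flow on a manifold of minima for small steps. Bolte, Le and Pauwels [7] give necessary conditions on the limit points of unnormalized SAM with momentum.

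Two-cycles of momentum methods also occur at the edge of stability. Regis [8] characterizes them variationally. Itin [9] determines their local stability for a family of damped optimizers, and finds numerically that momentum can destroy global attraction. Short and long cycles are also familiar in discretized relay control [10, 11].

Our energy estimate is a passivity argument with a one-lag multiplier for an odd monotone nonlinearity, in the tradition of Zames and Falb [12] and Lessard, Recht and Packard [13]. Fourier constructions of cycles and high-dimensional converses to multiplier tests appear in [14, 15, 16]. In particular, Pasechnyuk-Vilensky and Takáč [16] give an exact convergence criterion for heavy ball, and use an extra coordinate to start their examples from rest. Those results concern convergence to a fixed point, with a nonlinearity that can be chosen freely from a class. Here the target is a cycle, and one Hessian determines both the linear and the nonlinear part of the update.

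## 3 Preliminary

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_H^2=x^THx$. The exploration region is a ball of an arbitrary norm $\|\cdot\|_\circ$, whose dual is $\|\cdot\|_*$. Hessian eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$.

Sequences that start at $t=1$ are extended by zero to $t\le0$. Convolution is $(h*w)_t=\sum_{k\ge0}h_kw_{t-k}$, and the transform of a sequence is $\sum_tw_tz^{-t}$.

### 3.2 Weighted Sharpness-Aware Minimization

Fix a step size $\alpha>0$, a radius $\rho>0$ and a weight $\gamma\in(0,1)$. Put

$$
\kappa=\frac{\gamma}{1-\gamma},\qquad c=\alpha\kappa\rho .
$$

A full-batch WSAM step on the loss $L$ is

$$
\begin{aligned}
\tilde g_t&=\nabla L(w_t),\qquad u_t\in\arg\max_{\|u\|_\circ=1}\langle\tilde g_t,u\rangle,\qquad g_t=\nabla L(w_t+\rho u_t),\\
w_{t+1}&=w_t-\alpha\big(d_t+\kappa(g_t-\tilde g_t)\big),
\end{aligned} \tag{2}
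$$

where the base optimizer computes $d_t$ from $\tilde g_1,\dots,\tilde g_t$. Ties in the maximum may be broken arbitrarily. For the Euclidean norm this is Algorithm 2 of [4], without its numerical stabilizer $\epsilon$.

Coupled-WSAM instead feeds $\tilde g_t+\kappa(g_t-\tilde g_t)$ to the base optimizer. For $\kappa=1$ it is SAM.

## 4 Algorithm

### 4.1 Details of the Base Optimizer

A *linear base optimizer* has the form

$$
d_t=(h*\tilde g)_t+f_t,\qquad K(z)=\sum_{k\ge0}h_kz^{-k}.
$$

The real weights $h_k$ decay exponentially and satisfy $K(1)>0$. The exponentially decaying sequence $f_t$ is the contribution of the initial buffers. *Empty buffers* means $f=0$.

Write $K_-=K(-1)$ and define

$$
\Psi(z)=\frac{K(z)-K_-}{z+1}+\frac{K_-}{2}=\sum_{k\ge0}\psi_kz^{-k},\qquad P(\theta)=\operatorname{Re}\Psi(e^{\mathrm i\theta}).
$$

The singularity at $-1$ is removable, so $\psi_k$ decays exponentially. Moreover $\psi_0=K_-/2$ and

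$$
K(z)=(z+1)\Psi(z)-\tfrac12K_-(z-1). \tag{3}
$$

For $|\theta|<\pi$ we have $\operatorname{Re}\frac1{1+e^{\mathrm i\theta}}=\frac12$, and hence $P(\theta)=\operatorname{Re}\frac{K(e^{\mathrm i\theta})}{1+e^{\mathrm i\theta}}$. This is the ratio in (1), so $\sigma=\min P$.

The main examples are the *momentum optimizers*

$$
d_t=\nu_0\tilde g_t+\sum_{j=1}^R\nu_jm_t^{(j)},\qquad m^{(j)}_t=\beta_jm^{(j)}_{t-1}+\tilde g_t, \tag{4}
$$

where $0<\beta_j<1$ and the $\nu_j\ge0$ are not all zero. They include heavy ball (SgdM), Nesterov momentum, quasi-hyperbolic momentum [17] and aggregated momentum [18]. On the unit circle, $\operatorname{Re}[(z+1)(\bar z-\beta)]=\frac{1-\beta}{2}|z+1|^2$. Therefore

$$
K(z)=\nu_0+\sum_j\frac{\nu_jz}{z-\beta_j},\qquad
P(\theta)=\frac{\nu_0}2+\sum_j\frac{\nu_j(1-\beta_j)}{2|e^{\mathrm i\theta}-\beta_j|^2}>0 .
$$

Table 1 shows that other natural ways of averaging gradients can fail the criterion.

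**Table 1: The criterion for several base optimizers.**

| Base optimizer | $h_k$ | $2P(\theta)$ | $\sigma>0$? |
|---|---|---|---|
| Sgd | $1_{k=0}$ | $1$ | yes |
| SgdM | $\beta^k$ | $\frac{1-\beta}{1-2\beta\cos\theta+\beta^2}$ | yes |
| Nesterov | $1_{k=0}+\beta^{k+1}$ | $1+\frac{\beta(1-\beta)}{1-2\beta\cos\theta+\beta^2}$ | yes |
| Momentum applied twice | $(k+1)\beta^k$ | $\frac{1-2\beta+\beta^2(2\cos\theta-1)}{(1-2\beta\cos\theta+\beta^2)^2}$ | iff $\beta<1/3$ |
| Window of $M\ge2$ gradients | $1_{k<M}$ | $\frac{\sin M\theta}{\sin\theta}$ | no |
| Gradient delayed by one step | $1_{k=1}$ | $2\cos\theta-1$ | no |

### 4.2 Toy Example

Let $L(w)=w^2/2$ on the real line. Coupled-WSAM with SgdM is the relay recursion

$$
w_{t+1}=(1+\beta-\alpha)w_t-\beta w_{t-1}-c\operatorname{sign}(w_t). \tag{5}
$$

For $0<\alpha<2\beta$, substitution shows that it has the four-cycle $(p,q,-p,-q)$ with

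$$
(p,q)=\frac{c\,(2-\alpha,\ 2\beta-\alpha)}{(1+\beta-\alpha)^2+(1-\beta)^2}.
$$

Small deviations leave the signs unchanged and obey the stable heavy-ball recursion, so this cycle is attracting. By Theorem 5.2 below, decoupling removes every such cycle.

Decoupling does not help every base optimizer. With the delayed gradient $d_t=\tilde g_{t-1}$, the decoupled update is exactly (5) with $\beta=\alpha$. It therefore has an attracting four-cycle for every $0<\alpha<1$.

## 5 Theoretical Analysis

In Sections 5.1–5.3, $L(w)=\frac12w^THw$ on $\mathbb R^n$ with $H\succ0$. Then (2) becomes

$$
w_{t+1}=w_t-\alpha H(h*w)_t-\alpha f_t-cHu_t . \tag{6}
$$

Put $G_a(z)=z-1+aK(z)$ and $b^*(a)=2-aK_-$. The base optimizer is *stable* on $H$ if no $G_{\alpha\lambda_i}$ has a zero in $|z|\ge1$. In that case its iterates without the sharpness term decay exponentially.

### 5.1 Convergence of WSAM

**Lemma 5.1.** *Suppose $\sigma>0$. Then $K_->0$, and the following hold for $0<a<2/K_-$.*

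1. *If $0\le b<b^*(a)$, then $G_a+b$ has no zero in $|z|\ge1$.*
2. *If $b=b^*(a)$, its only zero there is a simple zero at $-1$.*
3. *If $b>b^*(a)$, it has a real zero below $-1$.*

*The base optimizer is stable on $H$ if and only if $\alpha\lambda_1K_-<2$.*

*Proof.* The function $\operatorname{Re}\Psi$ is harmonic on $|z|\ge1$, including infinity, so it is at least $\sigma$ there. At infinity this gives $K_-\ge2\sigma$. By (3),

$$
\frac{G_a(z)+b}{z+1}=\frac{b^*(a)-b}{2}\cdot\frac{z-1}{z+1}+\frac b2+a\Psi(z).
$$

For $|z|\ge1$ and $z\neq-1$ we have $\operatorname{Re}\frac{z-1}{z+1}\ge0$. So the right side has real part at least $a\sigma$ when $0\le b\le b^*(a)$. Since $G_a(-1)+b=b-b^*(a)$, claims 1 and 2 follow.

As $z\to-\infty$, $G_a(z)\to-\infty$. The intermediate value theorem gives claim 3. It also gives a zero of $G_a$ in $(-\infty,-1]$ whenever $aK_-\ge2$. ∎

Define

$$
C=2I-\alpha K_-H,\qquad N(w)=c\|Hw\|_*,\qquad J(w)=\tfrac12w^TCw-N(w).
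$$

Let $\mathcal Z$ be the set of $w$ such that $Cw=cHu$ for some $u\in\arg\max_{\|u\|_\circ=1}\langle Hw,u\rangle$. These are the points for which the two-sided sequence $(-1)^tw$ solves (6) with $f=0$. We call such sequences *two-cycles*. Note that $0\notin\mathcal Z$.

**Theorem 5.2 (Global convergence).** *Suppose $\sigma>0$ and the base optimizer is stable on $H$. For every exploration norm, every $\rho>0$, every $\gamma\in(0,1)$ and every initial state, the iterates are bounded and*

$$
\sum_t\|w_{t+1}+w_t\|^2<\infty,\qquad \operatorname{dist}(w_t,\mathcal Z)\to0 .
$$

*If the norm is polyhedral, $(-1)^tw_t$ converges to a point of $\mathcal Z$. For any norm and empty buffers, every $T\ge1$ satisfies*

$$
J(w_{T+1})+\alpha\sigma\sum_{t=1}^T\|w_{t+1}+w_t\|_H^2\le\|w_1\|^2-N(w_1). \tag{7}
$$

*Proof.* Let $v_t=w_{t+1}+w_t$, so that $v_0=w_1$ and $v_t=0$ for $t<0$. Identity (3) gives

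$$
(h*w)_t=(\psi*v)_t-\tfrac12K_-(w_{t+1}-w_t).
$$

Hence (6) reads, for $t\ge1$,

$$
\tfrac12C(w_{t+1}-w_t)+\alpha H(\psi*v)_t+\alpha f_t+cHu_t=0. \tag{8}
$$

The choice of $u_t$ gives $c\langle Hu_t,w_t\rangle=N(w_t)$. Since $-u_t$ is also a unit vector,

$$
\Delta_t:=N(w_{t+1})+c\langle Hu_t,w_{t+1}\rangle\ge0 .
$$

Taking the inner product of (8) with $v_t$ yields

$$
J(w_{t+1})-J(w_t)+\Delta_t+\alpha\langle v_t,H(\psi*v)_t\rangle=-\alpha\langle f_t,v_t\rangle. \tag{9}
$$

This is the step that uses decoupling: the only ascent direction in (8) is the current one.

The convolution term in (9) can be negative, but its partial sums cannot. Let $V(\theta)=\sum_{t=0}^TH^{1/2}v_te^{-\mathrm it\theta}$. Truncating $v$ after time $T$ does not change $(\psi*v)_t$ for $t\le T$. Parseval's identity therefore gives

$$
\sum_{t=0}^T\langle v_t,H(\psi*v)_t\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}P(\theta)\|V(\theta)\|^2\,d\theta\ \ge\ \sigma\sum_{t=0}^T\|v_t\|_H^2 .
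$$

The term $t=0$ on the left is $\frac12K_-\|w_1\|_H^2$, and $J(w_1)+\frac\alpha2K_-\|w_1\|_H^2=\|w_1\|^2-N(w_1)$. Summing (9) thus gives

$$
J(w_{T+1})+\alpha\sigma\sum_{t=0}^T\|v_t\|_H^2\le\|w_1\|^2-N(w_1)-\alpha\sum_{t=1}^T\langle f_t,v_t\rangle .
$$

This proves (7). For general $f$, use

$$
|\langle f_t,v_t\rangle|\le\frac\sigma2\|v_t\|_H^2+\frac1{2\sigma}\|f_t\|_{H^{-1}}^2 .
$$

By Lemma 5.1, $C\succ0$, so $J$ is coercive. Hence $w_t$ is bounded and $\sum_t\|v_t\|^2<\infty$.

It follows that $v_t\to0$ and $(\psi*v)_t\to0$. Since $w_{t+1}-w_t=v_t-2w_t$, equation (8) gives $Cw_t-cHu_t\to0$. A limit of maximizers is a maximizer, so every limit point of $w_t$ lies in $\mathcal Z$.

Finally, let the norm be polyhedral. Take $w\in\mathcal Z$ and the face of the unit ball whose relative interior contains the corresponding $u$. The vector $Hw=cHC^{-1}Hu$ is orthogonal to all directions in that face. Thus $u$ is the unique minimizer of $u^THC^{-1}Hu$ on the affine hull of the face, and $\mathcal Z$ is finite. The sequence $(-1)^tw_t$ approaches $\mathcal Z=-\mathcal Z$ and its increments tend to zero, so it converges. ∎

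**Corollary 5.3.** *For Euclidean WSAM with SgdM, an empty buffer and $\alpha\lambda_1<2(1+\beta)$,*

$$
\sum_{t\ge1}L\Big(\frac{w_t+w_{t+1}}2\Big)\le\frac{(1+\beta)^2}{4\alpha(1-\beta)}\left(\|w_1\|^2+\frac{c^2\lambda_1^2}{2\big(2-\frac{\alpha\lambda_1}{1+\beta}\big)}\right).
$$

*Proof.* Here $K_-=\frac1{1+\beta}$ and $\sigma=\frac{1-\beta}{2(1+\beta)^2}$. Apply (7), using $L(v/2)=\|v\|_H^2/8$ and $J(w)\ge\frac12b^*(\alpha\lambda_1)\|w\|^2-c\lambda_1\|w\|$. ∎

The midpoints of consecutive iterates therefore converge to the exact minimizer while $\rho$ stays constant.

### 5.2 Necessity of the Criterion

**Theorem 5.4 (Long cycles).** *Suppose $\sigma<0$. Fix $\alpha,\rho,\eta>0$ and $\gamma\in(0,1)$. For infinitely many $n$, there is an $n\times n$ matrix $H\succ0$ with the following properties.*

1. *The base optimizer is stable on $H$, and $\alpha\lambda_1\le\eta$.*
2. *From a nonempty open set of initial points, WSAM with the $\ell_1$ ball and empty buffers converges to an orbit of least period $n$. The maximizers $u_t$ along this orbit are unique.*

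We first build a gradient pattern that travels around the $n$ coordinates, with a near tie between its two largest entries in absolute value. One Fourier mode with $P(\theta)<0$ then breaks the tie so that the pattern keeps travelling.

*Proof.* **Step 1: small eigenvalues.** Let $M=\sum_kk|h_k|$ and $\bar a=aK(1)$. For $|z|\ge1$ and $0<\bar a\le1$,

$$
|K(z)-K(1)|\le M|z-1|,\qquad |z-1+\bar a|\ge\max\{\bar a,\ |z-1|-\bar a\}\ge\tfrac13\big(|z-1|+\bar a\big).
$$

Choose $a_{\max}\in(0,\eta]$ with $a_{\max}K(1)\le1$ and $a_{\max}M\le1/6$. For $0<a\le a_{\max}$ we obtain $|G_a(z)|\ge\frac16(|z-1|+\bar a)$, which proves stability.

Define the impulse response by $q^a_1=1$ and $q^a_{t+1}=q^a_t-a(h*q^a)_t$. Its transform is $1/G_a$, and on the unit circle

$$
\left|\frac1{G_a(z)}-\frac1{z-1+\bar a}\right|\le\frac{18Ma}{|z-1|+\bar a}.
$$

The right side has $L^2$ norm $O(\sqrt a)$. By Parseval's identity,

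$$
q^a_t=(1-\bar a)^{t-1}+O(\sqrt a)\quad\text{uniformly in }t\ge1. \tag{10}
$$

**Step 2: the Hessian.** Choose $\theta_0\in(0,\pi)\cap2\pi\mathbb Q$ with $P(\theta_0)<0$. Let $n$ be large with $n\theta_0\in2\pi\mathbb Z$. Set $\mu=n^{-2/5}$ and let $0<\varepsilon\le\mu$. The constants below do not depend on $n$, $\varepsilon$ or $t$.

Index the coordinates by $\ell\in\mathbb Z/n\mathbb Z$, and let $\theta$ range over the multiples of $2\pi/n$ modulo $2\pi$. Let $A=\alpha H$ be the real symmetric circulant matrix whose eigenvalue on $\phi_\theta=(e^{-\mathrm i\ell\theta})_\ell$ is

$$
a_\theta=\begin{cases}\varepsilon,&\theta=0,\\ a_{\max},&\theta=\pm\theta_0,\\ \mu|1-e^{\mathrm i\theta}|,&\text{otherwise.}\end{cases}
$$

For large $n$, all eigenvalues lie in $(0,a_{\max}]$, which gives claim 1.

The vector $x_t=Aw_t/(\kappa\rho)$ is a positive multiple of the gradient and satisfies

$$
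x_{t+1}=x_t-A(h*x)_t-A^2u_t. \tag{11}
$$

Let $e_t$ be the coordinate vector with index $t\bmod n$. It is the unique maximizer at time $t$ provided that

$$
x_{t,t}>|x_{t,\ell}|\quad\text{for all }\ell\not\equiv t. \tag{12}
$$

We solve (11) with the prescribed input $u_t=e_t=\frac1n\sum_\theta e^{\mathrm it\theta}\phi_\theta$ and then verify (12).

**Step 3: the periodic orbit.** The two-sided periodic solution is $x^*_{t,\ell}=F(t-\ell)$, where

$$
F(k)=\frac1n\sum_\theta X_\theta e^{\mathrm ik\theta},\qquad X_\theta=-\frac{a_\theta^2}{G_{a_\theta}(e^{\mathrm i\theta})}.
$$

For $\theta\ne0,\pm\theta_0$ we have $G_{a_\theta}(e^{\mathrm i\theta})=(e^{\mathrm i\theta}-1)(1+O(\mu))$, so $X_\theta=\mu^2(1-e^{-\mathrm i\theta})+O(\mu^3)$. Also $X_0=-\varepsilon/K(1)$. Consequently

$$
F(k)=\mu^2\big(1_{k\equiv0}-1_{k\equiv1}\big)+\frac2n\operatorname{Re}\big(X_{\theta_0}e^{\mathrm ik\theta_0}\big)+O(n^{-6/5}).
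$$

With $z_0=e^{\mathrm i\theta_0}$, we have $\operatorname{Re}\frac{G_{a_{\max}}(z_0)}{1+z_0}=a_{\max}P(\theta_0)<0$. Taking the reciprocal shows that

$$
B:=\operatorname{Re}\big[X_{\theta_0}(1+z_0)\big]>0,
$$

and $B$ does not depend on $n$. Thus $F(0)+F(1)=2B/n+O(n^{-6/5})$. Since $1/n=o(\mu^2)$, for large $n$ and all $k\not\equiv0$,

$$
F(0)-F(k)\ge\mu^2/2,\qquad F(0)+F(k)\ge B/n. \tag{13}
$$

**Step 4: empty buffers.** Start from $x_1=x_1^*+\mathbf 1$, where $\mathbf 1$ is the all-ones vector. By linearity,

$$
x_t=x^*_t+q^\varepsilon_t\mathbf 1+E_t,
$$

where $E_1=0$ and $E_t$ is caused by the missing past.

Write $E_t=\frac1n\sum_\theta\hat E_t(\theta)\phi_\theta$. Then $\hat E(\theta)$ is the response of the base optimizer with eigenvalue $a_\theta$ to the forcing

$$
a_\theta X_\theta\sum_{k\ge t}h_ke^{\mathrm i(t-k)\theta},\qquad t\ge1 .
$$

The absolute values of this forcing sum to $O(a_\theta|X_\theta|)$. By (10) and stability, $\hat E_t(\theta)$ is $O(a_\theta|X_\theta|)$ and tends to zero. Hence $\|E_t\|_\infty=O(\mu^3+1/n)$.

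Fix $n$ so large that (13) holds and $\|E_t\|_\infty\le\mu^2/8$ for all $t$. The modes $\theta\ne0$ do not depend on $\varepsilon$, and the mode $\theta=0$ contributes $O(\varepsilon^2/n)$ to $E_t$. So there is a time $T_0$, independent of $\varepsilon$, such that for all small $\varepsilon$,

$$
\|E_t\|_\infty\le B/(8n)\quad\text{for }t>T_0.
$$

By (10), we may also take $\varepsilon$ so small that $q_t^\varepsilon\ge1/2$ for $t\le T_0$ and $q^\varepsilon_t\ge-B/(8n)$ for all $t$. For every $t\ge1$ and $\ell\not\equiv t$, (13) now gives

$$
x_{t,t}-x_{t,\ell}\ge\frac{\mu^2}4,\qquad
x_{t,t}+x_{t,\ell}\ge\frac Bn+2q_t^\varepsilon-2\|E_t\|_\infty\ge\frac B{2n}.
$$

Thus (12) holds with a uniform margin, and the constructed sequence is a WSAM trajectory converging to $x^*$.

By stability, a small change of $x_1$ produces a uniformly small, decaying change of the solution. So the same conclusion holds on a neighbourhood of $x_1$. The largest coordinate of $x^*_t$ has index $t\bmod n$, so the least period is $n$. ∎

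Call a two-sided periodic solution of (6) with $f=0$ *regular* if all its maximizers $u_t$ are unique. The following equivalence includes the boundary case $\sigma=0$.

**Corollary 5.5.** *For a linear base optimizer, the following are equivalent.*

1. *$\sigma\ge0$.*
2. *For every exploration norm and every $H\succ0$ on which the optimizer is stable, every regular periodic orbit of WSAM is a two-cycle.*

*Proof.* Theorem 5.4 shows that 2 implies 1.

Conversely, identity (9) also holds for two-sided periodic solutions. Sum it over one period. The $J$ terms cancel, and the convolution terms have a nonnegative sum by the discrete Parseval identity. Hence every $\Delta_t$ is zero.

This means that $-u_t$ is a maximizer at time $t+1$, so $u_{t+1}=-u_t$. Adding two consecutive instances of (6) shows that $w_{t+1}+w_t$ is a periodic trajectory of the base optimizer alone. By stability it is zero. ∎

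### 5.3 Selection of the Sharpest Direction

From now on the norm is Euclidean and the base optimizer has the form (4). The state at time $t$ is $(w_t,m^{(1)}_{t-1},\dots,m^{(R)}_{t-1})$. Define

$$
r(\lambda)=\frac{\alpha\kappa\lambda}{2-\alpha K_-\lambda}.
$$

**Theorem 5.6 (Top eigenvector).** *Suppose $\alpha\lambda_1K_-<2$.*

1. *From every initial state, $(-1)^tw_t\to\rho\,r(\lambda)\,e$ for some unit eigenvector $e$ of $H$, with eigenvalue $\lambda$.*
2. *For Lebesgue-almost every initial state, $\lambda=\lambda_1$. If $H$ is not a multiple of $I$, then almost every trajectory also has $w_t\ne0$ for all $t$.*
3. *If $\lambda_1$ is simple, its two-cycle is locally exponentially stable.*

*Proof.* **Claim 1.** A point $w\in\mathcal Z$ satisfies $Cw=cH^2w/\|Hw\|$. Each eigenvalue $\lambda$ present in $w$ therefore satisfies $\|Hw\|=c\lambda^2/b^*(\alpha\lambda)$. The right side is strictly increasing in $\lambda$. So $\mathcal Z$ consists of one sphere of radius $\rho r(\lambda)$ in each eigenspace. By Theorem 5.2, the increments of $(-1)^tw_t$ tend to zero, and it approaches a single one of these spheres.

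Work in an orthonormal eigenbasis. Let $\chi_{t,i}\in\mathbb R^{R+1}$ collect the $i$-th coordinates of the state. Whenever $w_t\neq0$,

$$
\chi_{t+1,i}=M\Big(\lambda_i,\frac{c\lambda_i^2}{\|Hw_t\|}\Big)\chi_{t,i},\qquad
M(\lambda,b)=\begin{pmatrix}1-b-\alpha\lambda\sum_{j=0}^R\nu_j&(-\alpha\nu_j\beta_j)_{j\ge1}\\ \lambda\mathbf 1&\operatorname{diag}(\beta_j)\end{pmatrix}.
$$

A Schur complement gives

$$
\det\big(zI-M(\lambda,b)\big)=\big(G_{\alpha\lambda}(z)+b\big)\prod_j(z-\beta_j). \tag{14}
$$

All coordinates in the limiting eigenspace are multiplied by the same matrices, which converge to $M(\lambda,b^*(\alpha\lambda))$. By Lemma 5.1, this limit has a simple eigenvalue $-1$ and all other eigenvalues inside the unit disc. Its second exterior power therefore has spectral radius below one.

For coordinates $i,i'$ in that eigenspace, it follows that $\chi_{t,i}\wedge\chi_{t,i'}$ decays exponentially. So does $w_{t,i}w_{t+1,i'}-w_{t,i'}w_{t+1,i}$, which is a bounded linear function of it. The angles between successive projections of $(-1)^tw_t$ onto the eigenspace are thus summable. This proves claim 1.

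**Claim 3.** On $\Omega=\{w\ne0\}$, let $\Phi$ be the negative of the one-step map of the state. The one-step map is odd, so $\Phi$ advances the state multiplied by $(-1)^t$. By claim 1 and (4), this signed state converges to a fixed point of $\Phi$.

For $u=Hw/\|Hw\|$ we have $\nabla N(w)=cHu$ and

$$
\nabla^2N(w)=\frac{c}{\|Hw\|}H(I-uu^T)H. \tag{15}
$$

At the fixed point belonging to $(\lambda,e)$, choose an eigenbasis containing $e$. Then $D\Phi$ is block diagonal. The block for $e$ is $-M(\lambda,0)$, and the other blocks are

$$
-M(\lambda_i,b_i),\qquad b_i=(\lambda_i/\lambda)^2\,b^*(\alpha\lambda).
$$

If $\lambda=\lambda_1$ is simple, then $b_i<b^*(\alpha\lambda_i)$ for each of them. By (14) and Lemma 5.1, $D\Phi$ has spectral radius below one. This proves claim 3.

**Claim 2.** There is nothing to prove if $H$ is a multiple of $I$. Otherwise we follow the saddle-avoidance scheme of [19], allowing for a singular Jacobian.

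Updating the buffers first and the weights second shows that

$$
\det D\Phi=\pm\det\big(I-\alpha\nu_0H-\nabla^2N(w)\big)\prod_j\beta_j^n .
$$

Choose an eigenvalue $\lambda_i$ with $\alpha\nu_0\lambda_i\ne1$. By (15), the determinant is nonzero at sufficiently small nonzero multiples of a corresponding eigenvector. It is analytic on $\Omega$, which is connected because $n\ge2$. Hence it vanishes only on a null set, and preimages of null sets under $\Phi$ are null. In particular, almost every trajectory avoids $w=0$.

At a fixed point with $\lambda<\lambda_1$ we have $b_1>b^*(\alpha\lambda_1)$. By Lemma 5.1, $D\Phi$ has an eigenvalue greater than one. Split the state space as $E^u\oplus E^{cs}$, according to whether the eigenvalues have modulus greater than one or at most one. For a small $\zeta>0$, choose norms in which $D\Phi$ expands $E^u$ by at least $1+3\zeta$ and $E^{cs}$ by at most $1+\zeta$. Use the maximum of the two norms.

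On a small closed ball $U$ about the fixed point, the nonlinear remainder of $\Phi$ is $\zeta$-Lipschitz. If two points of $U$ differ by $x$ with $\|x^u\|\ge\|x^{cs}\|$, their images differ by $x'$ with

$$
\|x'^u\|\ge(1+2\zeta)\|x^u\|\ge\|x'^{cs}\|.
$$

Two distinct such points cannot both remain in $U$ forever. The closed set of points that do remain in $U$ therefore meets each translate of $E^u$ at most once. It is null by Fubini's theorem.

The fixed points with $\lambda<\lambda_1$ form a compact set, which is covered by the interiors of finitely many such balls. A trajectory converging to one of these points eventually stays in one ball. Taking the countably many preimages of the corresponding null sets proves claim 2. ∎

### 5.4 Sharpness Reduction in Non-convex Settings

We use the geometric setting of [3]. Let $L$ be smooth, and let $\Gamma$ be a smooth embedded manifold of local minimizers, of codimension at least two. Assume that the kernel of $H_y=\nabla^2L(y)$ is the tangent space at each $y\in\Gamma$. Write $Q_y$ for the tangent projector and $\nabla_\Gamma$ for the gradient on $\Gamma$. Define

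$$
\omega(\lambda)=\frac\alpha2\Big[\kappa\big(1+2r(\lambda)\big)+K(1)\,r(\lambda)^2\Big].
$$

**Theorem 5.7 (Limiting flow).** *Let $Y:[0,S]\to\Gamma$ solve*

$$
\dot Y=-\omega\big(\lambda_1(Y)\big)\,\nabla_\Gamma\lambda_1(Y).
$$

*Suppose that $\lambda_1$ is simple and $\alpha\lambda_1K_-<2$ along $Y$. For almost every $(\xi,\mu^{(1)},\dots,\mu^{(R)})$, WSAM started from $w_1=Y(0)+\rho\xi$ and $m_0^{(j)}=\rho\mu^{(j)}$ satisfies*

$$
\max_{1\le t\le S/\rho^2}\|w_t-Y(\rho^2t)\|=O(\rho)\qquad\text{as }\rho\to0.
$$

*Here $\alpha$, $\gamma$, the base optimizer and the rescaled initial state are held fixed.*

*Proof.* Choose a compact neighbourhood $\mathcal K\subset\Gamma$ of the curve on which both eigenvalue conditions hold. Let $y_t$ be the nearest point of $\Gamma$ to $w_t$, and put

$$
Q_t=Q_{y_t},\qquad \xi_t=\frac{w_t-y_t}{\rho},\qquad Z_t=(-1)^t\Big(\xi_t,\frac{m^{(1)}_{t-1}}\rho,\dots,\frac{m^{(R)}_{t-1}}\rho\Big).
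$$

All estimates below apply until $y_t$ first leaves $\mathcal K$.

**Step 1: the oscillation.** Let $\Phi_y$ be the map $\Phi$ for the Hessian $H_y$ and radius one, followed by projection of its first component onto the normal space. On normal components it is the map of Theorem 5.6. It sends the tangent component of $\xi$ to zero and multiplies that of buffer $j$ by $-\beta_j$.

Thus $\Phi_y$ has fixed points $\pm Z^*(y)$ whose Jacobians have spectral radius below one. Their first components are $\pm r(\lambda_1(y))e(y)$, where $e(y)$ is a unit top eigenvector. Let $\delta_t$ be the distance from $Z_t$ to $\{\pm Z^*(y_t)\}$.

While $Z_t$ is bounded and $H_{y_t}\xi_t$ is bounded away from zero, Taylor expansion gives

$$
y_{t+1}-y_t=O(\rho),\qquad Z_{t+1}=\Phi_{y_t}(Z_t)+O(\rho). \tag{16}
$$

By compactness, there are an integer $k$ and a radius $\delta>0$ such that, for all $y\in\mathcal K$, the map $\Phi_y^k$ at least halves the distance to $\pm Z^*(y)$ on their $\delta$-neighbourhoods. Taking $\delta$ small keeps the intermediate iterates away from $H_y\xi=0$.

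The restriction of $H_{Y(0)}$ to the normal space is positive definite and is not a multiple of the identity. By Theorem 5.6, for almost every initial state the orbit of $\Phi_{Y(0)}$ avoids $H_{Y(0)}\xi=0$ and converges to $\pm Z^*(Y(0))$. By (16), there is then a fixed time $t_0$ with $\delta_{t_0}\le\delta$ for all small $\rho$.

Applying (16) over successive blocks of $k$ steps gives $\delta_{t+k}\le\frac12\delta_t+O(\rho)$ for $t=t_0,t_0+k,\dots$. Hence, for some $\vartheta<1$ larger than every $\beta_j$,

$$
\delta_t=O(\rho+\vartheta^t). \tag{17}
$$

**Step 2: the tangent gradients.** Since $Q_yH_y=0$, every bounded $x$ satisfies

$$
Q_y\nabla L(y+\rho x)=\tfrac12\rho^2Q_y\nabla^3L(y)[x,x]+O(\rho^3).
$$

The formula for the derivative of a simple eigenvalue gives $Q_y\nabla^3L(y)[e,e]=\nabla_\Gamma\lambda_1(y)$. Put $r_t=r(\lambda_1(y_t))$. By (17),

$$
(\xi_t,u_t)=\pm\big(r_te(y_t),\,e(y_t)\big)+O(\rho+\vartheta^t).
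$$

Therefore

$$
\begin{aligned}
Q_t\tilde g_t&=\tfrac12\rho^2r_t^2\,\nabla_\Gamma\lambda_1(y_t)+O(\rho^3+\rho^2\vartheta^t),\\
Q_tg_t&=\tfrac12\rho^2(1+r_t)^2\,\nabla_\Gamma\lambda_1(y_t)+O(\rho^3+\rho^2\vartheta^t).
\end{aligned} \tag{18}
$$

**Step 3: the drift.** Let $\tau_t=Q_t(w_{t+1}-w_t)$. The point $w_{t+1}-\tau_t$ differs from $y_t$ by a normal vector of length $O(\rho)$, so it projects to $y_t$. Along the segment from this point to $w_{t+1}$, the derivative of the projection is $Q_t+O(\rho)$. Thus

$$
y_{t+1}-y_t=\tau_t+O(\rho\|\tau_t\|). \tag{19}
$$

All gradients are $O(\rho)$, so each buffer satisfies

$$
Q_tm_t^{(j)}=O(\rho\beta_j^t)+\sum_{l=0}^{t-1}\beta_j^l\Big(Q_{t-l}\tilde g_{t-l}+O\big(\rho\|y_t-y_{t-l}\|\big)\Big). \tag{20}
$$

First use $\|y_t-y_{t-l}\|=O(l\rho)$ from (16). Equations (18)–(20) give $y_{t+1}-y_t=O(\rho^2+\rho\vartheta^t)$. This improves the bound to $\|y_t-y_{t-l}\|=O(l\rho^2+\rho\vartheta^{t-l})$. Using (18) and (20) again,

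$$
Q_tm_t^{(j)}=\frac{\rho^2r_t^2}{2(1-\beta_j)}\nabla_\Gamma\lambda_1(y_t)+O(\rho^3+\rho\vartheta^t).
$$

Since $K(1)=\nu_0+\sum_j\nu_j/(1-\beta_j)$, equations (2), (18) and (19) yield

$$
y_{t+1}=y_t-\rho^2\omega\big(\lambda_1(y_t)\big)\nabla_\Gamma\lambda_1(y_t)+O(\rho^3+\rho\vartheta^t).
$$

The errors sum to $O(\rho)$ over $S/\rho^2$ steps, and $y_1=Y(0)+O(\rho)$. The discrete Grönwall inequality gives $y_t=Y(\rho^2t)+O(\rho)$. For small $\rho$ this also rules out an exit from $\mathcal K$. Finally, $w_t-y_t=O(\rho)$. ∎

The formula for $\omega$ suggests a reading of the weights used in [4]. When $r$ is small, $\omega\approx\alpha\kappa/2$ whatever the momentum, while SgdM amplifies a slowly varying loss gradient by $1/(1-\beta)$. SAM's equal weighting then corresponds to $\kappa=1/(1-\beta)$. For $\beta=0.9$ this is $\gamma\approx0.91$, inside the range $0.8$–$0.95$ reported there as best. The comparison is heuristic, since those experiments use mini-batches.

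## 6 Conclusion

Keeping the sharpness term out of the buffer gives WSAM a global energy inequality whenever $\sigma>0$, and long attracting cycles exist whenever $\sigma<0$. For the usual momentum methods, decoupled WSAM selects the sharpest direction and reduces its curvature throughout the stable range of step sizes.

The analysis is full-batch and covers linear base optimizers, so it excludes Adam. The general converse uses the $\ell_1$ ball, and we have not determined the exact criterion for the Euclidean ball alone. The almost-everywhere statements refer to the joint initial state of weights and buffers. For exactly empty buffers, we prove that every trajectory converges to an eigenvector two-cycle and that all cycles below the top eigenvalue are unstable. We do not prove that the exceptional initial points form a null set within that slice.

## References

[1] P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.

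[2] P. L. Bartlett, P. M. Long, O. Bousquet. The dynamics of sharpness-aware minimization: bouncing across ravines and drifting towards wide minima. JMLR, 2023. arXiv:2210.01513.

[3] K. Wen, T. Ma, Z. Li. How does sharpness-aware minimization minimize sharpness? arXiv:2211.05729.

[4] Y. Yue, J. Jiang, Z. Ye, N. Gao, Y. Liu, K. Zhang. Sharpness-aware minimization revisited: weighted sharpness as a regularization term. KDD, 2023. arXiv:2305.15817.

[5] I. Loshchilov, F. Hutter. Decoupled weight decay regularization. ICLR, 2019.

[6] S. Arora, Z. Li, A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. ICML, 2022.

[7] J. Bolte, Q.-T. Le, E. Pauwels. Convergence of optimizers implies eigenvalues filtering at equilibrium. arXiv:2510.09034.

[8] E. Regis. Variational structure at the edge of stability. arXiv:2608.21660.

[9] A. Itin. Physics-inspired optimizers beyond the edge of stability: period-two orbits and delayed instability. arXiv:2610.27321.

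[10] X. Xia, A. Zinober. Periodic orbits from Δ-modulation of stable linear systems. IEEE Trans. Automatic Control 49(8), 2004.

[11] S. Qu, X. Xia, J. Zhang. Dynamical behaviors of an Euler discretized sliding mode control systems. IEEE Trans. Automatic Control 59(9), 2014.

[12] G. Zames, P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control 6(1), 1968.

[13] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optimization 26(1), 2016.

[14] B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

[15] A. Kharitenko, C. W. Scherer. On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities. IEEE Trans. Automatic Control, 2024.

[16] D. Pasechnyuk-Vilensky, M. Takáč. Two answers on heavy-ball dynamics. arXiv:2610.09912.

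[17] J. Ma, D. Yarats. Quasi-hyperbolic momentum and Adam for deep learning. ICLR, 2019.

[18] J. Lucas, S. Sun, R. Zemel, R. Grosse. Aggregated momentum: stability through passive damping. ICLR, 2019.

[19] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. Mathematical Programming 176, 2019.
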